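\documentclass[a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Short Proofs for Multi-rate Sequential Data Transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An infinite sequence of bits is broadcast over memoryless erasure channels,
with common randomness and without feedback. Each receiver must decode it
in order, at its own rate, with small bit error probability. C.~T.~Li proved
an outer bound for several transmitters, and used it to show that
superposition coding is optimal in the one-or-all on-off multicast network.
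His proof averages mutual informations over a logarithmic time scale. We
obtain the same bound from the chain rule and a one-step recursion, with no
such averaging. We also shorten the analysis of his code and his converse
for one transmitter. This gives short, self-contained proofs of the
achievable regions for one transmitter and for the one-or-all network.
\end{abstract}

\maketitle

\section{Introduction}

Suppose two servers stream the same video, each sending one bit per time
slot. Viewer A hears only Server 1 and plays the video at rate $3/4$.
Viewer B hears both servers. How large can the rate $r$ of Viewer B be? If
only one deadline $N$ mattered, the answer would be $2$, since Server 1
could send the first $N$ bits and Server 2 the next $N$. When both viewers
must keep up at all times, the answer is $3/2$.

The reason is that B runs ahead of A. The $3N/4$ bits which A decodes by
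time $N$ are already known to B at time $qN$, where $q=3/(4r)$. Given these
bits, the first $N$ symbols of Server 1 carry at most $N/4$ bits. So
Server 1 tells B at most $N/4$ new bits between times $qN$ and $N$, at most
$qN/4$ between times $q^2N$ and $qN$, and so on. Adding the $N$ bits of
Server 2, we get
\[
rN\le \frac N4\,(1+q+q^2+\cdots)+N,
\]
which gives $r\le3/2$. In this note we show that this count proves the main
outer bound of Li \cite{li} in full.

Li introduced the model, called \emph{multi-rate sequential data
transmission}, as a sequential version of multilevel diversity coding
\cite{yz} and priority encoding transmission \cite{pet}. (A related problem
with feedback is studied in \cite{fsm}.) He found the achievable region for
one transmitter \cite[Theorem 7]{li}. His main contribution is an
inequality for several transmitters \cite[Lemma 16]{li}, which determines
the region of the one-or-all network \cite[Theorem 19]{li}. To prove the
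inequality, he averages conditional mutual informations over a logarithmic
time scale, and shows by a long computation with double integrals that the
averages have a monotonicity property \cite[Lemma 15]{li}. He then sorts
the receivers by rate and adds them one at a time. We know of no other
earlier proof. Ours needs none of these steps.

Section \ref{sec:model} recalls the model. Section \ref{sec:single}
analyzes Li's code and treats one transmitter; there we keep his strategy
and shorten its execution. The new argument is in Section \ref{sec:multi},
which can be read directly after Section \ref{sec:model}. Section
\ref{sec:onoff} deduces the region of the one-or-all network. No result of
\cite{li} is assumed.

\section{Formulation of the Problem}\label{sec:model}

The message $M_1,M_2,\dots$ is a sequence of independent fair bits. There
are $d$ transmitters, and Transmitter $k$ sends a bit $X_{k,t}$ at time
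$t=1,2,\dots$. For $\bc\in[0,1]^d$, \emph{Receiver $\bc$} obtains $X_{k,t}$
with probability $c_k$ and an erasure symbol otherwise. The erasures are
independent of each other and of the message. We write $Y_{\bc,t}$ for the
$d$ symbols received at time $t$, and $\Sigma(\bc)=\sum_kc_k$. For a
sequence $Z$ and a real $x\ge0$, we write
$Z^x=(Z_1,\dots,Z_{\lfloor x\rfloor})$. The following definitions are those
of \cite{li}.

\begin{defn}[MRS code]
A \emph{multi-rate sequential code} consists of a shared random variable
$Q$, independent of the message and the erasures, together with encoders
and decoders. Each $X_{k,t}$ is a function of $Q$ and the whole message.
The estimate of $M_m$ made by Receiver $\bc$ at time $N$ is a function of
$Q$ and $Y_\bc^N$.
\end{defn}

\begin{defn}[admissible and achievable pairs]
A pair $(r,\bc)$ with $r\ge0$ is \emph{$\epsilon$-admissible} by a code if,
for all large $N$ and every $m\le(r-\epsilon)N$, the estimate of $M_m$ made
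by Receiver $\bc$ at time $N$ is wrong with probability at most $\epsilon$.
A set of pairs is \emph{achievable} if for every $\epsilon>0$ there is one
code by which all of them are $\epsilon$-admissible.
\end{defn}

Pairs with $r=0$ impose no condition. Admissibility concerns one receiver
at a time, so in a converse we may couple the erasures of different
receivers as we like. Give each $X_{k,t}$ a \emph{label} $U_{k,t}$, uniform
on $[0,1)$, with the labels independent of each other and of $(M,Q)$.
Receiver $\bc$ keeps $X_{k,t}$ when the label falls in a chosen set of
measure $c_k$.

\emph{All entropies and mutual informations below are conditioned on $Q$
and on all the labels.}

\begin{lem}\label{lem:fano}
Given a finite achievable set of pairs and $\delta>0$, there is a code such
that, for each pair $(r,\bc)$ in the set and all large $N$,
\begin{gather}
H(M^{rN}\mid Y_\bc^N)\le\delta N,\label{eq:fano}\\
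(r-\delta)N-1\le H(Y_\bc^N)\le\Sigma(\bc)N.\label{eq:size}
\end{gather}
In particular, $r\le\Sigma(\bc)$.
\end{lem}

\begin{proof}
Let $h$ be the binary entropy function. Choose $0<\epsilon\le1/2$ with
$rh(\epsilon)+2\epsilon\le\delta$ for every pair, and a code by which the
pairs are $\epsilon$-admissible. Fano's inequality gives
$H(M_m\mid Y_\bc^N)\le h(\epsilon)$ for $m\le(r-\epsilon)N$, and $M^{rN}$
has at most $\epsilon N+1$ other bits. This proves \eqref{eq:fano}. For
\eqref{eq:size}, note that $H(Y_\bc^N)$ is at least $I(M^{rN};Y_\bc^N)$ and
at most the expected number of unerased bits.
\end{proof}

\section{Superposition Coding and the Single Transmitter}\label{sec:single}

We first describe Li's code, for any number of transmitters.

\begin{defn}[superposition MRS code]
Let $A_1,\dots,A_d$ be positive random variables with $\E[1/A_k]<\infty$,
and cut the message into blocks of $K$ bits. At time $t$, Transmitter $k$
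draws a copy $A_{k,t}$ of $A_k$, and sends the inner product of block
number $\lceil tA_{k,t}/K\rceil$ with a uniform vector in $\mathbb F_2^K$.
All these draws are independent, and together they form $Q$. We put
\[
g_k(\alpha)=\E\bigl[A_k^{-1}\,\mathbf 1\{A_k\ge\alpha\}\bigr].
\]
\end{defn}

In \cite[Definitions 5 and 11]{li} the same code is specified by the
functions $g_k$. It is easier to analyze in terms of the $A_k$, because for
each value of $A_k$ we can simply count the time slots spent on a block.

\begin{thm}\label{thm:code}
For any $A_1,\dots,A_d$ as above, the set of pairs $(r,\bc)$ with $r>0$ and
$\sum_kc_kg_k(r)\ge1$ is achievable by superposition MRS codes.
\end{thm}

\begin{proof}
Every such pair has $r\le d$, since $g_k(r)\le1/r$. Given $\epsilon>0$,
choose $\theta\in(0,1)$ with $(1-\theta^2)d\le\epsilon/2$, and use the code
with variables $\theta^2A_k$. Let $N\ge2K/\epsilon$ and
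$m\le(r-\epsilon)N$. The bit $M_m$ lies in block $j=\lceil m/K\rceil$, and
\[
jK\le m+K\le(r-\epsilon/2)N\le\theta^2rN.
\]
For any $a\ge r$, the times $t$ with $\lceil t\theta^2a/K\rceil=j$ are
therefore the integers in a subinterval of $(0,N]$ of length
$K/(\theta^2a)$. There are at least $K/(\theta^2a)-1$ of them. Hence the
number $R$ of equations on block $j$ received by time $N$ has mean
\[
\mu=\sum_kc_k\,\E\,\#\{t\le N:\lceil t\theta^2A_k/K\rceil=j\}
\ge\sum_kc_k\Bigl(\frac{Kg_k(r)}{\theta^2}-1\Bigr)\ge\frac K{\theta^2}-d.
\]
As a sum of independent indicators, $R$ has variance at most $\mu$. Given
$R$, the equations fail to determine the block with probability at most
$2^{K-R}$, by a union bound over the nonzero vectors of $\mathbb F_2^K$.
Applying Chebyshev's inequality to the event $R<\theta\mu$, we bound the
error probability by
\[
\frac1{(1-\theta)^2\mu}+2^{K-\theta\mu}.
\]
Since $\theta\mu\ge K/\theta-d$, this is at most $\epsilon$ for large $K$,
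uniformly in $r,\bc,N,m$.
\end{proof}

Now let $d=1$. A \emph{rate-capacity function} is a nondecreasing, right
continuous function $r:[0,1]\to[0,\infty)$ which vanishes on $[0,\eta]$ for
some $\eta\in(0,1)$. It is called achievable if the set of all pairs
$(r(c),c)$ is achievable.

\begin{thm}[{\cite[Theorem 7]{li}}]\label{thm:single}
For one transmitter, the achievable rate-capacity functions are exactly
those with
\[
\int_0^1\frac{dr(c)}c\le1,
\]
and superposition MRS codes achieve all of them.
\end{thm}

\begin{proof}[Proof of achievability]
We may assume $r(1)>0$. Put $r(x)=r(1)$ for $x>1$. As
$1/c=\int_c^\infty x^{-2}dx$, Fubini's theorem gives
\[
J:=\int_0^\infty\frac{r(x)}{x^2}\,dx=\int_0^1\frac{dr(c)}c\in(0,1].
\]
Let $C$ have density $r(x)/(Jx^2)$, and let $A=r(C)$. Then $A>0$ almost
surely and $\E[1/A]\le1/(J\eta)$. Whenever $r(c)>0$,
\[
g(r(c))=\frac1J\int_{\{x:\,r(x)\ge r(c)\}}\frac{dx}{x^2}
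\ge\int_c^\infty\frac{dx}{x^2}=\frac1c,
\]
so Theorem \ref{thm:code} applies.
\end{proof}

\begin{proof}[Proof of converse]
We telescope over the receivers as in \cite{pet,li}, conditioning on past
outputs as in Gallager's converse for degraded broadcast channels
\cite{gal}. Fix $\eta=c_0<c_1<\dots<c_n=1$ and $\delta>0$, and take the code
given by Lemma \ref{lem:fano} for the pairs $(r(c_j),c_j)$. Let Receiver
$c_j$ keep $X_t$ when $U_t<c_j$. For large $N$, put
\[
W_j=M^{r(c_j)N},\qquad
\phi_{j,t}=H(X_t\mid W_j,Y_{c_j}^{t-1})\in[0,1].
\]
Then for $j=1,\dots,n$,
\begin{align*}
\bigl(r(c_j)-r(c_{j-1})-\delta\bigr)N-1
&\le I(W_j;Y_{c_j}^N\mid W_{j-1})\\
&=c_j\sum_{t=1}^NI(W_j;X_t\mid W_{j-1},Y_{c_j}^{t-1})\\
&\le c_j\sum_{t=1}^N(\phi_{j-1,t}-\phi_{j,t}).
\end{align*}
The first line follows from \eqref{eq:fano}. The second is the chain rule:
$Y_{c_j,t}$ equals $X_t$ if $U_t<c_j$ and is constant otherwise, and none
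of $W_j$, $X_t$, $Y_{c_j}^{t-1}$ depends on $U_t$. The third holds because
$W_j$ contains $W_{j-1}$ and, given the labels, $Y_{c_j}^{t-1}$ determines
$Y_{c_{j-1}}^{t-1}$.

Divide by $c_jN$ and sum over $j$. The right side telescopes to at most
$1$. Letting $N\to\infty$ and then $\delta\to0$, we get
$\sum_j(r(c_j)-r(c_{j-1}))/c_j\le1$. As the mesh of the partition tends to
zero, these sums converge to the integral, since $1/c$ is continuous on
$[\eta,1]$.
\end{proof}

\section{An Inequality for Multiple Transmitters}\label{sec:multi}

We now carry out the count from the introduction, for any $d$. Applied to
the values $r=r(\bc)$ and $r_k=r(\bc_k)$ of an achievable rate-capacity
function on $[0,1]^d$, the following theorem is \cite[Lemma 16]{li}.

\begin{thm}\label{thm:sum}
Let $\bc=\bc_1+\dots+\bc_n$, with all these vectors in $[0,1]^d$. Suppose
the pairs $(r,\bc),(r_1,\bc_1),\dots,(r_n,\bc_n)$ form an achievable set,
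and $r>r_k$ for every $k$. Then
\[
\sum_{k=1}^n\frac{\Sigma(\bc_k)-r_k}{r-r_k}\ge1.
\]
\end{thm}

\begin{proof}
Fix $\delta>0$ and take the code given by Lemma \ref{lem:fano}. We couple
the receivers as in \cite{li}: for each transmitter, Receivers
$\bc_1,\dots,\bc_n$ keep disjoint sets of labels, and Receiver $\bc$ keeps
their union. Writing $Z_{k,t}=Y_{\bc_k,t}$, we may then identify
$Y_t=Y_{\bc,t}$ with $(Z_{1,t},\dots,Z_{n,t})$.

Let Receiver $\bc$ read its symbols in order of arrival. The new
information it gets from the $k$-th stream up to time $N$ is
\[
S_k(N)=\sum_{t=1}^NH(Z_{k,t}\mid Y^{t-1},Z_{1,t},\dots,Z_{k-1,t}).
\]
Let $s_k=\limsup_{N\to\infty}S_k(N)/N$. The chain rule gives
$\sum_kS_k(N)=H(Y^N)$. So by \eqref{eq:size}, each $s_k$ is finite and
\begin{equation}\label{eq:total}
s_1+\dots+s_n\ge r-\delta.
\end{equation}

Fix $k$, and put $W=M^{r_kN}$ and $L=\lceil r_kN/r\rceil\le N$. Receiver
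$\bc_k$ decodes $W$ at time $N$, while Receiver $\bc$ decodes it already at
time $L$. Precisely, for large $N$, \eqref{eq:fano} bounds both
$H(W\mid Z_k^N)$ and $H(W\mid Y^L)$ by $\delta N$. (If $r_k=0$, then $W$ is
empty and both are zero.) For $t>L$, the past $Y^{t-1}$ contains both $Y^L$
and $Z_k^{t-1}$. Hence
\begin{align*}
S_k(N)-S_k(L)
&\le\sum_{t=L+1}^NH(Z_{k,t}\mid Y^L,Z_k^{t-1})=H(Z_k^N\mid Y^L)\\
&\le H(Z_k^N\mid W)+H(W\mid Y^L)\\
&=H(Z_k^N)-H(W)+H(W\mid Z_k^N)+H(W\mid Y^L)\\
&\le(\Sigma(\bc_k)-r_k+2\delta)N+1.
\end{align*}
Move $S_k(L)$ to the right, divide by $N$ and take upper limits. Since
$L/N\to r_k/r$,
\[
s_k\le\frac{r_k}r\,s_k+\Sigma(\bc_k)-r_k+2\delta,
\qquad\text{that is,}\qquad
\frac{s_k}r\le\frac{\Sigma(\bc_k)-r_k+2\delta}{r-r_k}.
\]
Sum over $k$, use \eqref{eq:total}, and let $\delta\to0$.
\end{proof}

\section{On-Off Multicast Networks}\label{sec:onoff}

In an on-off network, each receiver either hears Transmitter $k$ at a fixed
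rate $w_k$ or does not hear it at all. Following \cite{li}, we choose the
time unit so that $w_k\le1$, and model a link of rate $w_k$ by an erasure
channel of capacity $w_k$. A transmitter with $w_k=0$ can be deleted, so we
take $w_k>0$.

\begin{example}[one-or-all network]
For $k=1,\dots,d$, Receiver $k$ hears only Transmitter $k$ and asks for
rate $r_k\ge0$. Receiver $0$ hears every transmitter and asks for rate
$r_0\ge0$. The capacity vectors are thus $w_k\mathbf e_k$, where
$\mathbf e_k$ is the $k$-th unit vector, and their sum $(w_1,\dots,w_d)$.
\end{example}

\begin{thm}[{\cite[Theorem 19]{li}}]\label{thm:oneorall}
The rates $r_0,\dots,r_d$ are achievable in the one-or-all network if and
only if $r_k\le w_k$ for $k=1,\dots,d$, and
\[
r_0\le\max_kw_k\qquad\text{or}\qquad
\sum_{k=1}^d\frac{w_k-r_k}{r_0-r_k}\ge1.
\]
Superposition MRS codes achieve the whole region.
\end{thm}

\begin{proof}[Proof of converse]
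Lemma \ref{lem:fano} gives $r_k\le w_k$. If $r_0>\max_kw_k$, then $r_0>r_k$
for all $k\ge1$, and Theorem \ref{thm:sum} applies with
$\bc_k=w_k\mathbf e_k$.
\end{proof}

\begin{proof}[Proof of achievability]
We apply Theorem \ref{thm:code}. If $r_0\le\max_kw_k$, take $A_k=w_k$. Then
$w_kg_k(\alpha)=1$ for $\alpha\le w_k$, which serves every receiver.

Otherwise we use the parameters found in \cite{li}. Let
$a_k=(w_k-r_k)/(r_0-r_k)\in[0,1)$, so that $w_k=a_kr_0+(1-a_k)r_k$, and take
\[
A_k=\begin{cases}
r_0&\text{with probability }a_kr_0/w_k,\\
r_k&\text{with probability }(1-a_k)r_k/w_k.
\end{cases}
\]
This variable is almost surely positive, even if $r_k=0$. We have
$\sum_kw_kg_k(r_0)=\sum_ka_k\ge1$, and $w_kg_k(r_k)=a_k+(1-a_k)=1$ whenever
$r_k>0$.
\end{proof}

\begin{rem*}
The region is the same for noiseless links which carry
$\lfloor w_kN\rfloor$ bits by time $N$. The converse uses only
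\eqref{eq:fano}, \eqref{eq:size} and the fact that Receiver $0$ sees
exactly what the others see together. For achievability, include an erasure
pattern for each transmitter in $Q$, and send the surviving bits back to
back. By the law of large numbers, all survivors of the first
$(1-\epsilon)N$ slots arrive by time $N$ with probability tending to $1$.
\end{rem*}

\begin{rem*}
Theorem \ref{thm:sum} also gives the converse for the three-transmitter
network of \cite[Theorem 21]{li}. Suppose Receiver $(w_1,w_2,0)$ decodes at
rate $r_1$ and Receiver $(w_1,0,w_3)$ at rate $r_2>r_1$. Then Receiver
$(w_1,w_2,w_3)$ decodes at rate $r_2$. Splitting it into $(w_1,w_2,0)$ and
$(0,0,w_3)$, with rates $r_1$ and $0$, we obtain
\[
\frac{w_1+w_2-r_1}{r_2-r_1}+\frac{w_3}{r_2}\ge1,
\qquad\text{that is,}\qquad
w_1+w_2+w_3\,\frac{r_2-r_1}{r_2}\ge r_2.
\]
The other inequalities of that theorem, and this one when $r_1=r_2$, have
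the form $r\le\Sigma(\bc)$. The matching non-superposition code is given in
\cite{li}, and we do not reprove that direction.
\end{rem*}

\section{Conclusion and Discussions}

We have reproved Li's inequality for several transmitters, and both
directions of his theorems for one transmitter and for the one-or-all
network. The main simplification comes from expanding the entropy of the
fast receiver in order of arrival. This assigns to each stream one function
$S_k$ which serves for all deadlines at once, so the bounds for different
deadlines combine without averaging.

The proof also explains the terms of the inequality. In the one-or-all
network with $r_0>\max_kw_k$, Transmitter $k$ can supply at most a fraction
$(w_k-r_k)/(r_0-r_k)$ of the data of Receiver $0$ while it serves Receiver
$k$. This is the number $a_k$ from which the optimal code is built.

\end{document}
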